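# Quantum Generalized Orthogonal Matching Pursuit and the Query Complexity of Sparse Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how often a quantum decoder must consult an $m\times n$ sensing matrix to recover a $K$-sparse signal. Assume the Restricted Isometry Property (RIP) with a fixed constant $\delta<1$ and of order a sufficiently large multiple of $K$. We show that a generalized Orthogonal Matching Pursuit (gOMP) with a variable number of atoms per iteration succeeds with probability $9/10$ after $O(K\sqrt n+Km)$ queries to single matrix entries. Recovery is exact without noise and stable with noise, whatever the magnitudes of the coefficients. Conversely, $\Omega(\min\{K\sqrt n,n\})$ queries are necessary even if a query returns a whole column, already for finely quantized Gaussian matrices and rapidly decaying signals. Hence, once $m$ exceeds a suitable multiple of $K\ln(en/K)$, exact recovery takes $\Theta(\min\{K\sqrt n,n\})$ column queries in the worst case, and $\Theta(K\sqrt n)$ entry queries if $m\le\sqrt n$. For column queries we also determine the dependence on the dynamic range of the signal, within a factor $O(\sqrt{\ln m})$.**

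***Index Terms*—Compressive sensing, orthogonal matching pursuit, quantum query complexity, restricted isometry property.**

## I. Introduction

Orthogonal matching pursuit (OMP) [1] and its generalization gOMP [2] recover a $K$-sparse vector $\mathbf x\in\mathbb R^n$ from

$$\mathbf y=\mathbf{\Phi x},$$

where $\mathbf\Phi$ is a real $m\times n$ matrix with $m\le n$. In each iteration, OMP adds one column (atom) of $\mathbf\Phi$ to its estimate of the support, and gOMP adds $N$. Both are usually analyzed under the following condition.

*Definition 1:* The RIP constant $\delta_L$ of $\mathbf\Phi$ is the least number such that all $L$-sparse $\mathbf z$ satisfy

$$(1-\delta_L)\|\mathbf z\|_2^2\le\|\mathbf{\Phi z}\|_2^2\le(1+\delta_L)\|\mathbf z\|_2^2. \tag{1}$$

Satpathi, Das and Chakraborty [3] proved that gOMP succeeds within $K$ iterations if $\delta_{NK+1}<\sqrt N/(\sqrt K+\sqrt N)$. The bound was relaxed to $1/\sqrt{K/N+1}$ in [4], and an absolute constant suffices if $O(K)$ iterations are allowed [5]–[7]. The reason for selecting several atoms at once is to save searches through the dictionary, each of which reads $mn$ entries. Yet these guarantees for general signals allow $K$ or more searches for every $N$. Random sampling has been used to make the searches cheaper [8], [9].

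On a quantum computer, the possible gain from multiple selection takes a definite form. Finding $K$ marked items among $n$ costs about $\sqrt{nK}$ tests if they can be sought together, and about $K\sqrt n$ if they must be sought one by one. Each test is moreover an inner product with $m$ terms. We ask what sparse recovery actually costs.

Quantum versions of matching pursuit and OMP were given in [10], [11]. The closest work, [11], proves support recovery under mutual incoherence, at a cost that depends on an accuracy parameter. It receives $\mathbf y$ and the atoms as quantum states, so its upper bounds are not directly comparable with ours. For the Lasso with additive loss $\epsilon$, Chen and de Wolf [12] obtained the bounds $\tilde O(\sqrt n/\epsilon^2)$ and $\Omega(\sqrt n/\epsilon^{3/2})$. Combining [5] with quantum maximum finding [13] gives exact recovery with $\tilde O(K\sqrt n)$ queries to whole atoms, that is, $\tilde O(mK\sqrt n)$ queries to entries. We know of no earlier matching bounds in $K$ and $n$.

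Fix $\delta<1$ and assume $\delta_L\le\delta$, where $L$ is a sufficiently large multiple of $K$, depending on $\delta$. We prove the following.

1. A gOMP with variable $N$ recovers any $K$-sparse signal with probability $9/10$ using $O(K\sqrt n+Km)$ entry queries (Theorem 1). The factor $m$ thus disappears from the cost of searching, and no logarithm replaces it.
2. For finely quantized Gaussian matrices and coefficients on $D$ widely separated scales, every algorithm needs $\Omega(\min\{\sqrt{nKD},n\})$ atom queries (Theorem 2). Taking $D=K$ shows that, for $K\le\sqrt n$, no decoder improves in order on one full quantum search per atom.
3. Let $m$ be at least a suitable multiple of $K\ln(en/K)$. The optimal number of atom queries is then $\Theta(\min\{K\sqrt n,n\})$. The optimal number of entry queries is $\Theta(K\sqrt n)$ for $m\le\sqrt n$, and is determined within a factor $O(\sqrt{m/K})$ otherwise (Theorem 3 and Corollary 1).

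The algorithm uses threshold selection as in [14], the sampling estimator of [15], and the quantum subroutines of [16], [17]. The lower bound for atom queries needs a different tool from the positive-weight adversary method [18]. Since $K$ columns certify a solution, that method cannot exceed $O(\sqrt{nK})$ [19]. Our argument is inspired by Zhandry's recording technique [20], the recurrences of [21], and the subset decomposition used for $k$-sum in [22]. We weight the recorded columns by their likelihood of explaining $\mathbf y$.

## II. Notations and a Brief Review of gOMP and Quantum Queries

### A. Notations

Let $Z=\{1,\dots,n\}$ and $[K]=\{1,\dots,K\}$. The $j$-th column of $\mathbf\Phi$ is $\boldsymbol\phi_j$, and a superscript $t$ denotes transposition. For $I\subset Z$, $\mathbf\Phi_I$ and $\mathbf x_I$ are the restrictions to $I$. The orthogonal projector onto the column space of $\mathbf\Phi_I$ is $\mathbf P_I$, and $\mathbf P_I^\perp=\mathbf I-\mathbf P_I$. The support of $\mathbf x$ is $T$, and its estimate after $k$ iterations is $\Lambda^k$. Set differences are written $T-\Lambda^k$ and $S-l$. The *dynamic range* of $\mathbf x$ is $\max_{j\in T}|x_j|/\min_{j\in T}|x_j|$. The density of $\mathcal N(0,v)$ is $g_v$.

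### B. A Brief Review of gOMP and the Query Model

Starting from $\Lambda^0=\emptyset$, gOMP forms the residual $\mathbf r^k=\mathbf P^\perp_{\Lambda^k}\mathbf y$ and appends the indices of the $N$ largest correlations $|\boldsymbol\phi_j^t\mathbf r^k|$. Only this identification step involves atoms that have not been selected.

In our model, $\mathbf y$ is given classically. The entries of $\mathbf\Phi$ belong to an arbitrary known finite set and are encoded as binary words. There are two kinds of queries.

- An *entry query* is the unitary $|i,j,z\rangle\mapsto|i,j,z\oplus\Phi_{ij}\rangle$.
- An *atom query* is any unitary $\sum_j|j\rangle\langle j|\otimes U_j(\boldsymbol\phi_j)$, where the algorithm chooses the unitary-valued functions $U_j$.

An atom query can therefore return an entry, an inner product or a whole column, or prepare a column as a quantum state. As usual, operations that do not involve $\mathbf\Phi$ are not counted. We use three known results.

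*Lemma 1:*

(a) [16] Given a circuit generating a real random variable $Y$, one can estimate $\mathbb EY$ within $\sqrt{\operatorname{Var}Y}/q$, with probability at least $2/3$, by $O(q)$ uses of the circuit and its inverse.

(b) [17] Suppose that $\ell$ quantum tests can be run in superposition, and that each accepts with probability at least $2/3$ (a good test) or at most $1/3$. With $O(\sqrt\ell)$ runs of the tests and their inverses, one finds a good test, if there is one, with probability at least $2/3$.

(c) [18], [19] Consider a graph with at least one edge on the admissible inputs of a problem, such that adjacent inputs have different answers. Let $d_X$ be the degree of $X$, and let $d_{X,e}$ count its neighbors that differ from it in entry $e$. Suppose that $d_Xd_Y\ge\Gamma d_{X,e}d_{Y,e}$ whenever adjacent $X,Y$ differ in $e$. Then success probability $2/3$ requires $\Omega(\sqrt\Gamma)$ entry queries.

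We also use the standard RIP estimate for random matrices.

*Lemma 2* [23, Thm. 9.2]: Let $\sqrt m\,\mathbf\Phi$ have independent subgaussian entries of mean zero and variance one. Then $\delta_L\le\delta$ with probability at least $9/10$ when $m\ge C\delta^{-2}L\ln(en/L)$. The constant $C$ depends only on the subgaussian parameters.

Put

$$m_0=\lceil C_1\delta^{-2}L\ln(en/L)\rceil. \tag{2}$$

Here $C_1\ge8$ is an absolute constant, large enough that $m_0/2$ rows suffice in Lemma 2 both for random signs and for the ensemble of Section III-B.

## III. Proposed Algorithm and Query Bounds

### A. The Algorithm

The algorithm is listed in Table I. It maintains a threshold $\lambda_k$ and selects a number of atoms proportional to $s_k=\|\mathbf r^k\|_2^2/\lambda_k^2\ge1$. A large $s_k$ makes a correlation more expensive to test, by a factor $\sqrt{s_k}$. It also allows each search to be confined to about $n/s_k$ atoms. These effects cancel, so every selection costs $O(\sqrt n)$ entry queries.

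**TABLE I: Quantum gOMP**

| Step | Operation |
|---|---|
| Input | $\mathbf y$, $K$, $L$, $\delta$, and query access to $\mathbf\Phi$ |
| Initialization | $\mu=1-\delta$, $\gamma=\sqrt{1-\mu/64}$, $k=0$, $\Lambda^0=\emptyset$, $\mathbf r^0=\mathbf y$, $\lambda_0=\lVert\mathbf y\rVert_2$ |
| While | $\mathbf r^k\ne\mathbf 0$ |
| Size | $s_k=\lVert\mathbf r^k\rVert_2^2/\lambda_k^2$, $N_k=\lceil128s_k\rceil$; leave the loop if $N_0+\dots+N_k>L-K$ |
| Identification | $h^{k+1}$ = set of outputs of $N_k$ independent runs of Search$(\mathbf r^k,\lambda_k)$ |
| Augment | Read the atoms in $h^{k+1}$; $\Lambda^{k+1}=\Lambda^k\cup h^{k+1}$ |
| Update | $\mathbf r^{k+1}=\mathbf P^\perp_{\Lambda^{k+1}}\mathbf y$, $\lambda_{k+1}=\min\{\gamma\lambda_k,\lVert\mathbf r^{k+1}\rVert_2\}$, $k=k+1$ |
| End While | |
| Output | The least-squares estimate $\hat{\mathbf x}$ supported on $\Lambda^k$ |

*Lemma 3:* Let $\delta_L<1$ with $L\le n$, and let $s=\|\mathbf r\|_2^2/\lambda^2\in[1,L/128]$. There is a procedure Search$(\mathbf r,\lambda)$ that outputs one index, such that every $j$ with $|\boldsymbol\phi_j^t\mathbf r|\ge\lambda$ is output with probability at least $1/(128s)$. It uses $O(\sqrt n)$ entry queries or, alternatively, $O(\sqrt{n/s})$ atom queries.

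*Proof:* See Appendix A. □

It remains to show that $O(K)$ selections suffice in total.

*Theorem 1:* There is an absolute constant $C_0$ with the following property. Let $0<\delta<1$, $L=\lceil C_0K/(1-\delta)^3\rceil\le n$ and $\delta_L\le\delta$. For any $K$-sparse $\mathbf x$ and any $\mathbf w$, the algorithm of Table I applied to $\mathbf y=\mathbf{\Phi x}+\mathbf w$ satisfies

$$\|\hat{\mathbf x}-\mathbf x\|_2\le5\|\mathbf w\|_2/\sqrt{1-\delta}$$

with probability at least $9/10$. For fixed $\delta$, its cost is as follows.

(a) It uses $O(K\sqrt n+Km)$ entry queries.

(b) If $\mathbf w=\mathbf 0$ and the dynamic range of $\mathbf x$ is at most $\Delta$, where $\Delta\ge2$, it can instead be run with $O\big(\sqrt{nK\min\{K,\ln(K\Delta)\}}\big)$ atom queries.

*Proof:* The stopping rule ensures that Lemma 3 applies in every executed iteration and that $|T\cup\Lambda^k|\le L$. Write $R_k=\|\mathbf r^k\|_2^2$, and let $\hat{\mathbf x}^k$ be the least-squares estimate on $\Lambda^k$. Since $\mathbf r^k=\mathbf\Phi(\mathbf x-\hat{\mathbf x}^k)+\mathbf w$, (1) gives

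$$\sqrt\mu\,\|\mathbf x_{T-\Lambda^k}\|_2\le\sqrt\mu\,\|\mathbf x-\hat{\mathbf x}^k\|_2\le\|\mathbf r^k\|_2+\|\mathbf w\|_2. \tag{3}$$

Call $k$ *active* if $\mathbf r^k$ is computed and $\|\mathbf r^k\|_2>4\|\mathbf w\|_2$. The residual norms do not increase, so the active indices form an initial segment. By (3), it suffices to show that the last index is active with probability at most $1/10$. For active $k$, (3) implies

$$\|\mathbf x_{T-\Lambda^k}\|_2^2\le2R_k/\mu. \tag{4}$$

For active $k$, define

$$u_k=\sum_{j\in T:\ |x_j|\le8\lambda_k/\mu}\frac{|x_j|}{\lambda_k}.$$

For fixed $j$, the ratio $|x_j|/\lambda_k$ grows by a factor of at least $1/\gamma$ per iteration. It is counted only while it is at most $8/\mu$. As $1-\gamma\ge\mu/128$, every run satisfies

$$\sum_{k\text{ active}}u_k\le\frac{8K}{\mu(1-\gamma)}\le\frac{1024K}{\mu^2}. \tag{5}$$

We now bound $\sum s_k$ in terms of $\sum u_k$. Consider an active iteration that is executed. Put $c_j=\boldsymbol\phi_j^t\mathbf r^k$, and let $G$ be the sum of $c_j^2$ over those $j\in T$ with $|c_j|\ge\lambda_k$. We have $R_k=\langle\mathbf r^k,\mathbf y\rangle$, and $c_j=0$ on $\Lambda^k$. Therefore

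$$\tfrac34R_k\le\sum_{j\in T-\Lambda^k}|x_j||c_j|.$$

Split this sum into three parts.

- The terms with $|c_j|\ge\lambda_k$ total at most $\sqrt{2R_kG/\mu}\le R_k/4+2G/\mu$, by (4).
- The terms with $|c_j|<\lambda_k$ and $|x_j|>8\lambda_k/\mu$ total at most $\mu\|\mathbf x_{T-\Lambda^k}\|_2^2/8\le R_k/4$.
- The remaining terms total at most $\lambda_k^2u_k$.

It follows that

$$G\ge\mu R_k/8-\mu\lambda_k^2u_k/2. \tag{6}$$

By Lemma 3, each index counted in $G$ enters $H=h^{k+1}\cap T$ with probability at least $1-e^{-1}>1/2$. Also,

$$R_k-R_{k+1}=\|\mathbf P_{\Lambda^{k+1}}\mathbf r^k\|_2^2\ge\|\mathbf P_H\mathbf r^k\|_2^2\overset{(1)}{\ge}\tfrac12\sum_{j\in H}c_j^2.$$

The expected decrease, given the past, is thus at least $G/4$. Using (6) and $1-\mu/32\le\gamma^4$, we obtain

$$\mathbb E\left[\frac{R_{k+1}}{\gamma^2\lambda_k^2}\,\Big|\,\text{past}\right]\le\gamma^2s_k+u_k. \tag{7}$$

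The quantity inside the expectation equals $s_{k+1}$ when $\lambda_{k+1}=\gamma\lambda_k$.

The other possibility for an active index $k$ is $\lambda_k=\|\mathbf r^k\|_2$, which includes $k=0$. In this case (4) shows that all of $T-\Lambda^k$ is counted in $u_k$. Moreover,

$$\|\mathbf r^k\|_2\le\|\mathbf\Phi_{T-\Lambda^k}\mathbf x_{T-\Lambda^k}\|_2+\|\mathbf w\|_2\le\sqrt2\,\lambda_ku_k+\|\mathbf r^k\|_2/4.$$

Hence $s_k=1\le2u_k$.

Let $\Sigma=\mathbb E\sum_{k\text{ active}}s_k$. It is finite, by the stopping rule and $s_{k+1}\le s_k/\gamma^2$. Summing (7) and the last bound gives

$$\Sigma\le\gamma^2\Sigma+3\,\mathbb E\sum_{k\text{ active}}u_k.$$

By (5), $\Sigma\le3\cdot2^{16}K/\mu^3$. If the last index is active, the loop ended because $\sum_kN_k>L-K$. Since $N_k\le129s_k$, Markov's inequality bounds the probability of this event by $129\Sigma/(L-K)$. This is below $1/10$ for $C_0=2^{28}$.

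At most $L$ searches are run and at most $L$ atoms are read, which proves (a).

For (b), suppose that $k_*$ iterations are executed. Clearly $k_*\le L$. In each of them $T-\Lambda^k\ne\emptyset$, so (3) gives $R_k\ge\mu\min_{j\in T}x_j^2$. Therefore

$$\gamma^{-2k}\le\|\mathbf y\|_2^2/\lambda_k^2=s_k\|\mathbf y\|_2^2/R_k\le2KL\Delta^2/\mu,$$

and $k_*=O(\ln(K\Delta))$. By Lemma 3 and the Cauchy–Schwarz inequality, the number of atom queries is at most $L+O(\sum_{k<k_*}\sqrt{ns_k})=O(\sqrt{nLk_*})$. □

The classical projections take $O(mL^2)$ arithmetic operations in total, by Gram–Schmidt updating.

### B. A Lower Bound for Atom Queries

Fix $1\le D\le K\le n$, and put $\rho=16m^3K^2$. Split $[K]$ into $D$ consecutive nonempty blocks of size at most $2K/D$. To the elements $l$ of block $d$, assign distinct primes

$$p_l\in(X_d,2X_d],\qquad X_d=(2\rho)^{D-d+1}.$$

By Finsler's form of Chebyshev's estimate, this interval contains at least $X_d/(3\ln2X_d)\ge K$ primes. Each $p_l$ exceeds $\rho$ times every prime of a later block. We use primes so that divisibility does not expose individual columns in $\mathbf y$.

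Take any integer $\sigma\ge4m\max_lp_l$, and put $b=3m\sigma$. Let $\nu$ be the distribution on $\{-b,\dots,b\}$ proportional to $g_{\sigma^2}$. The random instance is the following.

- The matrix $\mathbf A$ has independent entries of law $\nu$, and $\mathbf\Phi=\mathbf A/\sqrt{m\operatorname{Var}\nu}$.
- Independently, $(j_1,\dots,j_K)$ is a uniform tuple of distinct indices. The signal has $x_{j_l}=p_l$ and is zero elsewhere.

Thus $\mathbf\Phi$ is a truncated and quantized Gaussian matrix. For the least admissible $\sigma$, its entries have $O(D\ln(2mK))$ bits. The dynamic range of $\mathbf x$ is at most $2(2\rho)^{D-1}$. After rescaling, we may assume that the algorithm is given $\mathbf y=\mathbf{Ax}\in\mathbb Z^m$ and queries $\mathbf A$.

We next define weights that approximate the probability of $\mathbf y$ given some of the true columns. For $\mathbf a_1,\dots,\mathbf a_K\in\{-b,\dots,b\}^m$ and $S\subset[K]$, put

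$$\mathbf z_S=\mathbf y-\sum_{l\in S}p_l\mathbf a_l,\qquad v_S=\sigma^2\sum_{l\notin S}p_l^2.$$

Let $\mathbb E_{\mathbf a_l}$ denote averaging over $\mathbf a_l\sim\nu^{\otimes m}$. Define $f_{[K]}=\mathbb 1\{\mathbf z_{[K]}=\mathbf 0\}$ and $f_{[K]-l}=\mathbb E_{\mathbf a_l}f_{[K]}$. For $|S|\le K-2$, define

$$f_S=\mathbb 1\Big\{\|\mathbf z_S\|_\infty\le b\sum_{l\notin S}p_l\Big\}\prod_{i=1}^mg_{v_S}(z_{S,i}). \tag{8}$$

Each $f_S$ depends only on $\mathbf y$ and $(\mathbf a_l)_{l\in S}$.

For $S\ne[K]$, find the first block not contained in $S$. Let $S^\circ$ be obtained from $S$ by deleting all elements of later blocks. Part (b) below says that those elements do little to explain $\mathbf y$, because a larger missing coefficient masks them.

*Lemma 4:*

(a) $\mathbb E_{\mathbf a_l}f_S\le2f_{S-l}$ for $l\in S$.

(b) $f_S\le2f_{S^\circ}$ for $|S|\le K-2$.

(c) $\sum_{\mathbf y\in\mathbb Z^m}f_\emptyset\le2$.

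(d) The entries of $\sqrt m\,\mathbf\Phi$ are subgaussian with absolute parameters.

*Proof:* See Appendix B. □

*Theorem 2:* Let $n\ge2^{11}$. On the random instance above, any quantum algorithm that makes

$$Q\le2^{-13}\min\{\sqrt{nKD},\,n\}$$

atom queries outputs $\mathbf x$ with probability at most $16^{-K}$.

*Proof:* Defer all measurements to the end. Regard $\mathbf y\in\mathbb Z^m$ as a free parameter, unrelated to $\mathbf A$. Let $\psi=\psi(\mathbf y,\mathbf A)$ be the unit state vector of the $Q$-query circuit at a given time.

Let $\mathbb E$ average over $\mathbf A$, let $\mathbb E_j$ average over its $j$-th column, and put $\partial_j=1-\mathbb E_j$. For a tuple $J=(j_l)_{l\in S}$ of distinct indices, put $\partial_J=\prod_{l\in S}\partial_{j_l}$. Write $f_S(J)$ for $f_S$ with $\mathbf a_l$ equal to column $j_l$ of $\mathbf A$. Restrictions of $J$ are denoted by subscripts. We measure progress by

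$$M_S^2=n^{-|S|}\sum_{\mathbf y}\sum_J\mathbb E\big[f_S(J)\,\|\partial_J\psi\|^2\big]. \tag{9}$$

Unitaries independent of $\mathbf A$ do not change $M_S$. Initially $M_S=0$ for $S\ne\emptyset$. At all times, $M_\emptyset\le\sqrt2$ by Lemma 4(c).

*Step 1: The effect of one query.* Write $\psi=\sum_j|j\rangle\otimes\psi_j$. A query $\mathcal O$ replaces $\psi_j$ by $U_j\psi_j$, where $U_j$ depends on $\mathbf A$ only through column $j$. Thus $U_j$ commutes with $\partial_{j'}$ for $j'\ne j$. With $\chi_l=\partial_{J_{S-l}}\psi_{j_l}$, we get

$$\partial_J\mathcal O\psi-\mathcal O\partial_J\psi=\sum_{l\in S}|j_l\rangle\otimes\big(U_{j_l}\mathbb E_{j_l}\chi_l-\mathbb E_{j_l}[U_{j_l}\chi_l]\big).$$

The summands are orthogonal. By Jensen's inequality, the $l$-th has squared norm at most $4\mathbb E_{j_l}\|\chi_l\|^2$. Lemma 4(a) gives

$$\mathbb E\big[f_S(J)\,\mathbb E_{j_l}\|\chi_l\|^2\big]=\mathbb E\big[(\mathbb E_{j_l}f_S(J))\|\chi_l\|^2\big]\le2\,\mathbb E\big[f_{S-l}(J_{S-l})\|\chi_l\|^2\big].$$

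The last weight does not involve $j_l$, and $\sum_{j_l}\|\chi_l\|^2\le\|\partial_{J_{S-l}}\psi\|^2$. Since $\mathcal O$ is unitary, the triangle inequality for the weighted norm in (9) shows that the value after the query satisfies

$$M_S'\le M_S+\Big(\frac8n\sum_{l\in S}M_{S-l}^2\Big)^{1/2}. \tag{10}$$

*Step 2: Columns queried out of order.* Let $|S|\le K-2$, and put $a(S)=|S-S^\circ|$. We claim that

$$M_S^2\le2(Q/n)^{a(S)}M_{S^\circ}^2. \tag{11}$$

After at most $Q$ queries, $\psi$ is a sum of functions that each depend on at most $Q$ columns. Fix $J_{S^\circ}$ and the columns it indexes. As a function of the other columns, $\chi=\partial_{J_{S^\circ}}\psi$ has the orthogonal decomposition

$$\chi=\sum_{|I|\le Q}\chi^I,\qquad\chi^I=\prod_{j\in I}\partial_j\prod_{j\notin I}\mathbb E_j\,\chi,$$

where $j$ runs over those other columns.

For a tuple $J'$ of $a(S)$ such indices, $\partial_{J'}$ keeps exactly the terms for which $I$ contains $J'$. Each $I$ contains at most $Q^{a(S)}$ tuples. Hence, conditionally on the fixed columns,

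$$\sum_{J'}\mathbb E\|\partial_{J'}\chi\|^2\le Q^{a(S)}\,\mathbb E\|\chi\|^2.$$

By Lemma 4(b), the weight in (9) is at most $2f_{S^\circ}(J_{S^\circ})$, which depends only on the fixed columns. This proves (11).

*Step 3: Solving the recurrence.* Define

$$\kappa_S=\begin{cases}2^{-a(S)},&|S|\le K-2,\\ \sqrt K,&|S|=K-1,\\ K,&|S|=K,\end{cases}\qquad\tau=1+256\sqrt{\frac K{Dn}}.$$

We prove by induction that, after $q\le Q$ queries,

$$M_S\le\sqrt2\,\kappa_S\,32^{-|S|}\tau^q\quad\text{for all }S. \tag{12}$$

This holds at $q=0$. Call $S$ *regular* if $|S|\ge K-1$ or $S=S^\circ$. Every regular set satisfies

$$\sum_{l\in S}\kappa_{S-l}^2\le\frac{8K}D\,\kappa_S^2. \tag{13}$$

Indeed, for $|S|\ge K-1$ the left side is at most $\kappa_S^2$. Otherwise $\kappa_S=1$; let $d$ be the first incomplete block of $S$. If $l$ lies in block $d'\le d$, then $a(S-l)\ge\max\{0,d-d'-1\}$. The left side is therefore at most $(2K/D)(1+1+4^{-1}+4^{-2}+\cdots)<8K/D$.

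Substituting (12) and (13) into (10) proves (12) after the next query for regular sets. For any other set, $a(S)\ge1$ and $S^\circ$ is regular. As $Q/n\le2^{-13}$, (11) gives $M_S\le64^{-a(S)}M_{S^\circ}$. This completes the induction.

*Step 4: The success probability.* The primes are distinct, so different tuples $J=(j_1,\dots,j_K)$ give different signals. Let $\Pi_J$ be the mutually orthogonal projectors onto the corresponding outputs. For the final state, put

$$W^2=n^{-K}\sum_{\mathbf y}\sum_J\mathbb E\big[f_{[K]}(J)\|\Pi_J\psi\|^2\big].$$

The indicator $f_{[K]}$ enforces $\mathbf y=\mathbf{Ax}$. The success probability is therefore

$$\frac{n^K\,W^2}{n(n-1)\cdots(n-K+1)}\le\frac{K^K}{K!}W^2\le e^KW^2.$$

For each $J$, expand $\psi=\prod_l(\partial_{j_l}+\mathbb E_{j_l})\psi$ into terms $\big(\prod_{l\notin S}\mathbb E_{j_l}\big)\partial_{J_S}\psi$. As in Step 1, apply Jensen's inequality and move the averages onto the weight. Repeated use of Lemma 4(a) bounds the squared weighted norm of term $S$ by

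$$2^{K-|S|}n^{-K}\sum_{\mathbf y}\sum_J\mathbb E\big[f_S(J_S)\|\Pi_J\partial_{J_S}\psi\|^2\big]\le(2/n)^{K-|S|}M_S^2.$$

In the last inequality we summed the orthogonal projectors over all $J$ extending $J_S$. The triangle inequality and $n\ge2^{11}$ now give

$$W\le\sum_S(2/n)^{(K-|S|)/2}M_S\overset{(12)}{\le}\sqrt2\,K\tau^Q\Big(\frac1{32}+\sqrt{\frac2n}\Big)^K\le\sqrt2\,K\tau^Q16^{-K}.$$

The bound on $Q$ implies $\tau^{2Q}\le e^{K/16}$. Since $2K^2\le4^K$ and $e^{17/16}<4$, we conclude that $e^KW^2\le16^{-K}$. □

### C. Entry Queries and the Optimal Complexity

By the *recovery problem* we mean the following task. Given $\mathbf y=\mathbf{\Phi x}$, with $\mathbf x$ being $K$-sparse and $\delta_L\le\delta$, output $\mathbf x$ with probability at least $2/3$. Its complexity is taken in the worst case over such inputs and over finite sets of entry values.

The next theorem shows that some dependence on $m$ is unavoidable for entry queries. It also shows that, with enough rows, $K\sqrt n$ entry queries are needed even when all nonzero coefficients are equal.

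*Theorem 3:* Let $0<\delta<1$, $K\ge2$, $2K\le L\le n$ and $m_0\le m\le n$.

(a) The recovery problem requires $\Omega(K^{3/2}\sqrt m)$ entry queries.

(b) If $m\ge Km_0$, it requires $\Omega(K\sqrt n)$ entry queries even for $\mathbf x\in\{0,1\}^n$ and matrices with three entry values.

*Proof:* (a) Put $h=\lfloor K/2\rfloor$, $u=\lfloor h/2\rfloor$, $m'=\lfloor m/4\rfloor$ and $\eta=\delta/(3m)$. By Lemma 2, we can fix an $(m-m'-h)\times(n-m'-h)$ matrix $\mathbf\Psi$ satisfying (1) with constant $\delta$. For $\mathbf B\in\{0,1\}^{m'\times h}$, let

$$\mathbf\Phi=\begin{bmatrix}\mathbf I_{m'}&\eta\mathbf B&\mathbf 0\\\mathbf 0&\mathbf I_h&\mathbf 0\\\mathbf 0&\mathbf 0&\mathbf\Psi\end{bmatrix},\quad\mathbf x=\begin{bmatrix}\eta(u\mathbf 1-\mathbf{B1})\\\mathbf 1\\\mathbf 0\end{bmatrix},\quad\mathbf y=\begin{bmatrix}\eta u\mathbf 1\\\mathbf 1\\\mathbf 0\end{bmatrix}.$$

Then $\mathbf y=\mathbf{\Phi x}$ does not depend on $\mathbf B$. Also $\delta_L\le\delta$, because $\|\eta\mathbf B\|\le\delta/3$.

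Admit those $\mathbf B$ in which $h$ or $h-1$ rows have sum $u+1$ and the other rows have sum $u$. The corresponding signals are $K$-sparse. Join two inputs if they differ in one entry; their signals then differ. The two kinds of inputs have degrees $h(u+1)$ and $(m'-h+1)(h-u)$, and $d_{X,e}\le1$. Lemma 1(c) applies with $\Gamma=\Omega(K^3m)$.

(b) Fix $\mathbf\Psi\in\{\pm m_0^{-1/2}\}^{m_0\times n}$ with $\delta_L\le\delta$. Form $K$ disjoint groups of $m_0$ rows. For $c\in Z$, let atom $c$ equal column $c$ of $\mathbf\Psi$ on the group numbered $c$ modulo $K$, and zero elsewhere. Different groups are orthogonal, so these atoms satisfy $\delta_L\le\delta$.

Call atoms $1,\dots,K$ true and the others false, and let $\mathbf y$ be the sum of the true atoms. The inputs are all orderings of the $n$ atoms. Join two orderings if they differ by exchanging a true atom with a false atom of another group. Adjacent inputs have different signals. Since $n\ge8K$, every degree is at least $K(n-K-\lceil n/K\rceil)\ge Kn/4$.

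Suppose adjacent $X,Y$ differ in entry $e$, whose column holds a true atom in $X$ and a false atom in $Y$.

- If $e$ lies in the group of the true atom, then $d_{X,e}\le n$ and $d_{Y,e}\le1$.
- If $e$ lies in the group of the false atom, then $d_{X,e}\le\lceil n/K\rceil$ and $d_{Y,e}\le K$.

In both cases $d_{X,e}d_{Y,e}\le2n$. Lemma 1(c) applies with $\Gamma=K^2n/32$. □

*Corollary 1:* Fix $0<\delta<1$, let $L\le n$ be as in Theorem 1, and let $m_0\le m\le n$. The recovery problem has the following quantum complexities.

(a) The number of atom queries is $\Theta(\min\{K\sqrt n,n\})$.

(b) The number of entry queries is $\Omega(K\sqrt n+K^{3/2}\sqrt m)$ and $O(K\sqrt n+Km)$. In particular, it is $\Theta(K\sqrt n)$ for $m\le\sqrt n$.

(c) For signals of dynamic range at most $\Delta$, where $\Delta\ge2$, the number of atom queries is $O(F)$ and $\Omega(F/\sqrt{\ln m})$, with

$$F=\min\{n,\ K\sqrt n,\ \sqrt{nK\ln(K\Delta)}\}.$$

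*Proof:* The upper bounds follow from Theorem 1, since $n$ atom queries also suffice to read all of $\mathbf\Phi$.

By Lemmas 2 and 4(d), the instance of Theorem 2 satisfies $\delta_L\le\delta$ with probability at least $9/10$. A correct algorithm therefore succeeds on it with probability at least $3/5>16^{-K}$. Taking $D=K$ gives (a).

An entry query is an atom query, so (a) gives the term $K\sqrt n$ in (b) when $K\le\sqrt n$. This also covers the second term when $K=1$. Theorem 3(a) gives the second term for $K\ge2$. If $K>\sqrt n$, that term is at least $K^2>K\sqrt n$.

For (c), take the largest $D\le K$ with $2(2\rho)^{D-1}\le\Delta$. Either $D=K$ or $\ln(K\Delta)=O(D\ln m)$, and Theorem 2 gives the claim. □

The constants in Theorems 2 and 3 do not depend on $\delta$ or $L$. The lower bounds therefore persist under stronger RIP assumptions, including those of [2]–[4], whenever $m$ is at least the corresponding value (2).

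## IV. Conclusions

Under a fixed RIP constant of order a large multiple of $K$, and with $m\ge m_0$, exact sparse recovery takes $\Theta(\min\{K\sqrt n,n\})$ quantum atom queries. Selecting many atoms together reduces this cost when the coefficients occupy few scales, and Corollary 1(c) quantifies the gain. For $m\le\sqrt n$, a gOMP with variable $N$ attains the worst-case optimum while querying only single entries.

For $m>\sqrt n$, our bounds on entry queries differ by a factor of at most $O(\sqrt{m/K})$. This is $O(\sqrt{\ln(en/K)})$ when $m=O(m_0)$, and we have not closed the gap. The constants are large and have not been optimized. The results count queries and assume coherent access to $\mathbf\Phi$; we have not analyzed gate counts.

## Appendix A: Proof of Lemma 3

Put $c_j=\boldsymbol\phi_j^t\mathbf r$ and $B=\{j:|c_j|>\lambda/2\}$. Then $|B|<8s$. Otherwise, a subset $I\subset B$ of size $\lceil8s\rceil\le L$ would satisfy $\|\mathbf\Phi_I^t\mathbf r\|_2^2>2\|\mathbf r\|_2^2$, contrary to (1).

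*Testing one atom.* Draw row $i$ with probability $r_i^2/\|\mathbf r\|_2^2$, and put $Y=\Phi_{ij}\|\mathbf r\|_2^2/r_i$. Then

$$\mathbb EY=c_j,\qquad\mathbb EY^2\le\|\mathbf r\|_2^2\|\boldsymbol\phi_j\|_2^2\le2s\lambda^2.$$

As $\mathbf r$ is known, a circuit for $Y$ uses $O(1)$ entry queries. Apply Lemma 1(a) with $q=\lceil8\sqrt s\rceil$, and accept if the estimate has magnitude at least $3\lambda/4$. This test uses $O(\sqrt s)$ entry queries. It accepts with probability at least $2/3$ if $|c_j|\ge\lambda$, and at most $1/3$ if $j\notin B$. With measurements deferred, it runs in superposition over $j$. With atom queries, one query performs an exact test.

*Isolating one atom.* Choose a prime $n'\in[n,2n]$, pad $\mathbf\Phi$ with zero columns, and identify the indices with residues modulo $n'$. Put $\ell=\lceil(n'-1)/(32s)\rceil\le2n/s$. Draw uniform residues $\alpha\ne0$ and $\beta$, and let

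$$V=\{\alpha z+\beta:\ 0\le z<\ell\}.$$

For $j'\ne j$,

$$\Pr[j\in V]=\frac\ell{n'}\ge\frac1{64s},\qquad\Pr[j'\in V\mid j\in V]=\frac{\ell-1}{n'-1}<\frac1{32s}.$$

Search runs the procedure of Lemma 1(b) on $V$, with its fixed budget of $O(\sqrt\ell)$ tests. If no index of $Z$ is returned, it outputs an arbitrary one. The stated query bounds follow.

Suppose $|c_j|\ge\lambda$. With probability at least $\frac1{64s}\cdot\frac34$, we have $V\cap B=\{j\}$. On this event the hypothesis of Lemma 1(b) holds, and $j$ is the only good test. Hence $j$ is output with probability at least $\frac1{64s}\cdot\frac34\cdot\frac23=\frac1{128s}$. □

## Appendix B: Proof of Lemma 4

Put $\epsilon=1/(7m)$ and $p_*=\max_lp_l$. Then $p_*/(\sqrt\pi\sigma)\le\epsilon$ and $(1+\epsilon)^{3m}<2$. Since $g_v$ is unimodal, for every $h>0$ and real $\alpha_0$,

$$h\sum_{k\in\mathbb Z}g_v(\alpha_0+kh)\le1+\frac h{\sqrt{2\pi v}}. \tag{B.1}$$

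Comparison with an integral and Chebyshev's inequality give

$$\sum_{|\alpha|\le b}g_{\sigma^2}(\alpha)\ge1-\frac1{9m^2}-\frac1{2\sigma}\ge1-\frac1{8m}.$$

Consequently,

$$\nu(\alpha)\le(1+\epsilon)g_{\sigma^2}(\alpha). \tag{B.2}$$

Thus $\nu$ has Gaussian tails at scale $\sigma$. Also $\max\nu\le1/(2\sigma)$, so $\Pr_\nu[|\alpha|\ge\sigma/4]\ge1/2$ and $\operatorname{Var}\nu\ge\sigma^2/32$. This proves (d).

For $K=1$, the sum in (c) equals one. For $K\ge2$, (B.1) bounds it by $(1+\epsilon)^m$.

If $f_S\ne0$, the range condition in (8) holds for $S$. It then holds for every subset of $S$, since $\|\mathbf a_l\|_\infty\le b$. In proving (a) and (b), it therefore suffices to compare the remaining factors, one row at a time.

*Part (a).* The case $|S|=K$ is immediate. In the other cases, let $z$ be a coordinate of $\mathbf z_{S-l}$.

Suppose $S=[K]-l'$, and put $h=(p_l^2+p_{l'}^2)^{1/2}\le\sqrt2p_*$. The integer solutions of $p_l\alpha+p_{l'}\beta=z$ lie on a line at distance $|z|/h$ from the origin. They are spaced $h$ apart, because $p_l$ and $p_{l'}$ are coprime. By rotation invariance of the Gaussian density, their total probability is at most

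$$(1+\epsilon)^2g_{\sigma^2}(z/h)\sum_kg_{\sigma^2}(\alpha_0+kh)\overset{\text{(B.1)}}{\le}(1+\epsilon)^3g_{\sigma^2h^2}(z)$$

for some $\alpha_0$. Here $\sigma^2h^2=v_{S-l}$.

Suppose instead that $|S|\le K-2$. Completing the square gives, for some $\alpha_0$,

$$g_{\sigma^2}(\alpha)\,g_{v_S}(z-p_l\alpha)=g_{v_{S-l}}(z)\,g_v(\alpha-\alpha_0),\qquad v=\frac{\sigma^2v_S}{v_{S-l}}\ge\frac{\sigma^2}{2p_*^2}.$$

By (B.1) and (B.2),

$$\sum_\alpha\nu(\alpha)g_{v_S}(z-p_l\alpha)\le(1+\epsilon)^2g_{v_{S-l}}(z).$$

In both cases, multiplying over the $m$ rows proves (a).

*Part (b).* Assume $f_S\ne0$, and let $\xi=\max_{l\notin S}p_l$. Then $p_l\le\xi/\rho$ for $l\in S-S^\circ$, and $p_l\le\xi$ for $l\notin S^\circ$. Write $v=v_S$ and $v'=v_{S^\circ}$. Corresponding coordinates $z,z'$ of $\mathbf z_S,\mathbf z_{S^\circ}$ satisfy

$$|z'-z|\le bK\xi/\rho,\qquad|z'+z|\le2bK\xi.$$

Also $v\ge\sigma^2\xi^2$ and $0\le v'-v\le\sigma^2K\xi^2/\rho^2$. Therefore

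$$\ln\frac{g_v(z)}{g_{v'}(z')}\le\frac{v'-v}{2v}+\frac{z'^2-z^2}{2v}\le\frac K{2\rho^2}+\frac{9m^2K^2}\rho<\frac{\ln2}m.$$

Summing over the rows proves (b). □
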